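# Minimax Rates for Learning Low-Dimensional Distributions from Random Linear Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models can be trained when no clean sample is available and each data point is seen only through a few random linear measurements. The data distribution is identifiable in this setting, but identifiability does not say how many samples are needed. This paper determines the minimax Wasserstein rate, up to logarithmic factors, when a distribution on $\mathbb R^d$ has an unknown support of covering dimension $q$ and each sample yields $k<d$ noiseless Gaussian measurements. The rate equals that of clean data in an explicit effective dimension, which lies strictly between $q$ and $2q$ and has a phase transition at $k=2q$. One adversarial estimator attains the rate for all $q$ and all Wasserstein orders, with no constraint on the dimension of the generated distribution. The lower bound combines moment matching with a fractional moment estimate for randomly perturbed Cantor measures.

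## 1 Introduction

In tomography and compressive imaging, complete samples are expensive or impossible to collect. AmbientGAN [1] and its diffusion counterpart [2] therefore learn a generative model directly from measurements. A basic model, studied in both papers, is
$$
Y_i=A_iX_i,\qquad i=1,\dots,n. \tag{1}
$$
Here $X_i\sim\mu$ are independent hidden points of $\mathbb R^d$, and the $A_i$ are independent $k\times d$ standard Gaussian matrices. The learner sees the pairs $(A_i,Y_i)$. For $k=1$, this is linear regression with random coefficients.

Given a generator class $\mathcal G$, a discriminator class $\mathcal F$ and a latent variable $Z$, adversarial training compares simulated measurements with observed ones:
$$
\min_{g\in\mathcal G}\ \max_{f\in\mathcal F}\ \ \mathbb E f\big(A,Ag(Z)\big)-\frac1n\sum_{i=1}^n f(A_i,Y_i). \tag{2}
$$

With clean samples, the difficulty of distribution estimation is governed by intrinsic dimension. If the support can be covered by $O(r^{-q})$ balls of radius $r$, with $q>2$, the optimal Wasserstein-1 rate is $n^{-1/q}$ [5, 6], and GANs nearly attain it [7, 8]. For model (1), the law of the measurements determines $\mu$ [1], but we know of no published rate over this class. We study three questions:

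- *(Q1)* What is the optimal rate from measurements, and does its exponent stay bounded away from zero as $d$ grows?
- *(Q2)* How many measurements per sample are needed to recover the rate of clean data?
- *(Q3)* Can adversarial training be optimal without knowing the support or its dimension?

### 1.1 Main results

**The minimax rate.** For $1\le k<d$ and $0<q\le d$, define the effective dimension
$$
q_*=\begin{cases} q\left(2-\dfrac kd\right), & k\le 2q,\\[3mm] \left(\dfrac1q-\dfrac1k+\dfrac1{2d-k}\right)^{-1}, & k\ge 2q.\end{cases} \tag{3}
$$
The two expressions agree at $k=2q$. For every $p\in[1,\infty)$, we prove that, up to logarithmic factors,
$$
\inf_{\hat\mu}\ \sup_{\mu}\ \mathbb E\,W_p(\hat\mu,\mu)\ \asymp\ n^{-1/\max\{q_*,\,2p\}}, \tag{4}
$$
where $\mu$ ranges over distributions of covering dimension $q$. This answers *(Q1)*. Since $q_*<2q$, even one measurement per sample costs less than a doubling of the dimension.

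**The effect of the number of measurements.** Formula (3) gives $q_*>q$ for every $k<d$. The answer to *(Q2)* is therefore that, when $q\ge2p$, all $d$ measurements are needed. This holds even though $k>q$ measurements almost surely identify a point of a *known* support.

**An adaptive adversarial estimator.** We answer *(Q3)* affirmatively with an explicit finite class of discriminators. Every distribution with nearly minimal adversarial loss attains (4). Such a distribution can be found by a linear program, or realized by a ReLU generator with one hidden layer.

**Roadmap.** Section 2 collects the tools. Sections 3 and 4 state the upper and lower bounds, and Section 5 discusses earlier work. Sections 6 and 7 contain the proofs. Section 8 describes the limits of the results.

**Notations.** We write $|x|$ for the Euclidean norm and $\mathbb B(x,r)$ for a closed ball. The least number of balls of radius $r$ covering $S$ is $\mathcal N(S,r)$. We abbreviate $\nu f=\int f\,d\nu$, and $g_\sharp\nu$ is a pushforward. Throughout, $\mathcal X=[-1,1]^d$, $n\ge3$ and $L=\log n$. Constants $c,C$, and those hidden in $\lesssim$, depend only on $d,k,q,p$ and the constant $C_0$ of Assumption 1. A dyadic number is an integer power of 2.

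## 2 Preliminary

### 2.1 Measurement model

For Gaussian $A$, the matrix $O=(AA^\top)^{-1/2}A$ is uniform on $\mathcal O=\{O\in\mathbb R^{k\times d}:OO^\top=I\}$ and independent of $AA^\top$. So (1) is equivalent to observing $(O_i,Y_i)$ with $Y_i=O_iX_i$, and we use this form from now on.

For a finite measure $\nu$ on $\mathbb R^d$, let $P\nu$ be the image of $\mathrm{Unif}(\mathcal O)\otimes\nu$ under $(O,x)\mapsto(O,Ox)$. Since $|Ox|^2/|x|^2$ has the $\mathrm{Beta}(k/2,(d-k)/2)$ law,
$$
\mathbb P(|Ox|\le t)\le C\,(t/|x|)^k . \tag{5}
$$
Errors are measured by $W_p(\mu,\nu)=\inf(\mathbb E|X-X'|^p)^{1/p}$, the infimum being over couplings of $\mu$ and $\nu$.

### 2.2 B-splines and Wasserstein distance

Let $B$ be the $d$-fold tensor product of the cardinal B-spline of order $d+1$, which is the convolution of $d+1$ copies of $\mathbf 1_{[0,1]}$. For an index $\lambda=(j,z)$ with level $j\ge0$ and $z\in\mathbb Z^d$, put
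$$
B_\lambda(x)=B(2^jx-z),\qquad r_\lambda=2^{-j},\qquad x_\lambda=2^{-j}z .
$$
The support of $B_\lambda$ contains $x_\lambda$ and has diameter $ar_\lambda$, where $a=(d+1)\sqrt d$. Let $\mathcal I_j$ be the set of indices of level $j$ whose spline does not vanish identically on $\mathcal X$.

The splines are nonnegative, and on $\mathcal X$ they satisfy [11, Chapter 4]
$$
\sum_{\lambda\in\mathcal I_j}B_\lambda=1,\qquad B_\lambda=\sum_{\lambda'\in\mathcal I_{j+1}}c_{\lambda\lambda'}B_{\lambda'},\qquad c_{\lambda\lambda'}\ge0,\qquad \sum_{\lambda\in\mathcal I_j}c_{\lambda\lambda'}=1. \tag{6}
$$
We call $\lambda'$ a child of $\lambda$ if $c_{\lambda\lambda'}>0$. In that case $\operatorname{supp}B_{\lambda'}\subset\operatorname{supp}B_\lambda$.

**Lemma 1.** *For probability measures $\mu,\nu$ on $\mathcal X$, let $E_j=\sum_{\lambda\in\mathcal I_j}|\mu B_\lambda-\nu B_\lambda|$. For every $J\ge0$,*
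$$
W_p^p(\mu,\nu)\lesssim 2^{-Jp}+\sum_{j=0}^J2^{-jp}E_j .
$$

This is a spline version of the usual dyadic bound [5]. It is proved in Appendix A.

### 2.3 Back-projection

Filtered back-projection gives an unbiased estimate of a spline's value from one measurement. The next lemma, proved in Appendix B, also controls its variance.

**Lemma 2.** *There is a bounded function $\psi:\mathcal O\times\mathbb R^k\to\mathbb R$ such that, for all $x\in\mathbb R^d$,*
$$
\mathbb E\,\psi(O,Ox)=B(x),\qquad \mathbb E\,\psi(O,Ox)^2\le C(1+|x|)^{-k}.
$$

Set $\psi_\lambda(O,y)=\psi(O,2^jy-Oz)$. For every probability measure $\mu$,
$$
(P\mu)\psi_\lambda=\mu B_\lambda,\qquad (P\mu)\psi_\lambda^2\le Cb_\lambda,\qquad b_\lambda:=\int\Big(1+\frac{|x-x_\lambda|}{r_\lambda}\Big)^{-k}d\mu(x). \tag{7}
$$

## 3 Distribution estimation from random measurements

**Assumption 1.** *The distribution $\mu$ is supported on a set $S\subset\mathcal X$ with $\mathcal N(S,r)\le C_0r^{-q}$ for all $0<r\le1$. Here $0<q\le d$ and $C_0\ge1$.*

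We denote this class by $\mathcal P_q(C_0)$. No density or manifold structure is required. For a suitable $C_0$, the assumption holds for any finite mixture of Lipschitz images in $\mathcal X$ of distributions on $[0,1]^q$.

Let $J=\lceil\log_2n\rceil$ and $\mathcal I=\bigcup_{j=0}^J\mathcal I_j$. Let $P_n$ be the empirical measure of the observations. We use the discriminators and adversarial loss
$$
\mathcal F=\Bigg\{\frac{\pm\psi_\lambda}{\sqrt{P_n\psi_\lambda^2}+\sqrt{L/n}}:\lambda\in\mathcal I\Bigg\},\qquad D_n(\nu)=\max_{f\in\mathcal F}\ \big[(P\nu)f-P_nf\big].
$$
They do not depend on $q$, $C_0$ or $p$.

**Theorem 1 (Upper bound).** *Suppose Assumption 1 holds and $1\le k<d$. With probability at least $1-1/n$, we have $D_n(\mu)\lesssim\sqrt{L/n}$, and every probability measure $\nu$ on $\mathcal X$ satisfies*
$$
W_p(\nu,\mu)\le C\Big(D_n(\nu)^2+\frac1n\Big)^{1/\max\{q_*,2p\}}\log^2n .
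$$

The theorem places no dimension constraint on $\nu$. It therefore applies to generators of any size, and it accounts for optimization error through $D_n(\nu)$.

**Corollary 1.** *Let $\hat\mu$ minimize $D_n$, to within $n^{-1/2}$, over either of the following sets:*

1. *the probability measures on the grid $\mathcal X\cap n^{-2}\mathbb Z^d$;*
2. *the measures $g_\sharp\mathrm{Unif}[0,1]$, where $g:[0,1]\to\mathcal X$ is a ReLU network with one hidden layer of width $2n$.*

*Then, for all $q$, $C_0$ and $p$,*
$$
\sup_{\mu\in\mathcal P_q(C_0)}\mathbb E\,W_p(\hat\mu,\mu)\le C\,n^{-1/\max\{q_*,2p\}}\log^2n .
$$

The first choice is a linear program of size $n^{O(d)}$. The second is an instance of (2).

## 4 Minimax lower bound

**Theorem 2 (Lower bound).** *Let $1\le k<d$, $0<q\le d$, $C_0\ge1$ and $1\le p<\infty$. For all sufficiently large $n$, every estimator based on (1) satisfies*
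$$
\sup_{\mu\in\mathcal P_q(C_0)}\mathbb E\,W_p(\hat\mu,\mu)\ \ge\ c\max\Big\{n^{-1/q_*}(\log n)^{-6d/q},\ n^{-1/(2p)}\Big\}.
$$

Corollary 1 and Theorem 2 together give (4). Two features deserve comment.

1. *The transition at $k=2q$.* As $d\to\infty$, the effective dimension tends to $2q$ for $k\le2q$, and to $kq/(k-q)$ for $k\ge2q$. In this limit, $2q$ measurements per sample give the same exponent as one. Beyond $2q$, the estimator gains by examining scales much finer than its target accuracy, where the projected support is sparse.

2. *The absence of noise.* An observation specifies exactly an affine subspace through the hidden point. Several samples from one small piece of the support give nearly concurrent subspaces, and these can reveal its location. Perturbing masses on a fixed grid therefore cannot prove Theorem 2. We randomize the support at many scales. We also choose the masses so that the remaining coincidences carry almost no information about the hypothesis.

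## 5 Related work

Table 1 compares the settings.

| Work | Observation | Distribution | Guarantee |
|---|---|---|---|
| [1, 2] | Gaussian measurements | General | Population level |
| [3, 4] | One-dimensional projections | Smooth full-dimensional density | $L^2$ rates |
| [5–8] | Clean samples | Intrinsic dimension $q$ | Exponent $1/q$ for large $q$ |
| [9, 10] | $k$ measurements | Known low-dimensional support | Hölder recovery of points |
| **This paper** | $k$ measurements per sample | Unknown support of covering dimension $q$ | Minimax exponent |

*Table 1: Observation models and guarantees.*

• **Learning from measurements.** Bora, Price and Dimakis [1] prove identifiability for Gaussian projections. Their sample complexity bound concerns a different model, pixel erasures on a finite space. Daras et al. [2] characterize the population minimizer of a diffusion objective trained on corrupted data. Rates in emission tomography [3] and random coefficient regression [4] assume a smooth density on the ambient space, so they do not cover singular distributions.

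• **Estimation under low intrinsic dimension.** Weed and Bach [5] and Singh and Póczos [6] express Wasserstein rates through covering and packing numbers. Huang et al. [7] and Chakraborty and Bartlett [8] obtain corresponding guarantees for GANs. These results use clean samples, and (3) reduces to their exponent on setting $k=d$.

• **Projections of fractal sets.** Hunt and Kaloshin [9] show that typical projections with $k>2q$ have Hölder inverses on a set of box dimension $q$. Barański, Gutman and Śpiewak [10] obtain pointwise Hölder inverses almost everywhere for $k>q$, with any exponent below $1-q/k$. That exponent appears in (3) through the term $1/q-1/k$. Their inverse maps require knowledge of the set.

• **Techniques.** Our upper bound draws on simultaneous multiscale constraints [14], hierarchical spline refinement [12], and positivity as a substitute for sparsity [15]. Its stopping rule is of the type used in Frostman's lemma [13]. The ramps that select a mixture component in Corollary 1 follow Chen, Liao, Zha and Zhao [16]. The lower bound uses moment matching [17, 18], random perturbations of self-similar sets [19], the energy method for projections [13], and Poisson chaos expansions [20].

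## 6 Proof of the upper bound

• **Bounding the statistical error.** Let $\mu_n$ be the empirical measure of the hidden points $X_1,\dots,X_n$.

**Lemma 3.** *With probability at least $1-1/n$, we have $D_n(\mu)+D_n(\mu_n)\lesssim\sqrt{L/n}$. On the same event, every $\nu$ satisfies*
$$
|\mu B_\lambda-\nu B_\lambda|\le\delta\sqrt{b_\lambda}+\delta^2\quad\text{for all }\lambda\in\mathcal I, \tag{8}
$$
*with $\delta=C\big(D_n(\nu)+\sqrt{L/n}\big)$.*

*Proof.* Put $v_\lambda=(P\mu)\psi_\lambda^2$. Jensen's inequality gives $\mu B_\lambda^2\le v_\lambda$. Apply Bernstein's inequality to the bounded functions $\psi_\lambda$, $B_\lambda$ and $\psi_\lambda^2$, and take a union bound over the $O(n^d)$ indices. With probability at least $1-1/n$, for every $\lambda$,
$$
|P_n\psi_\lambda-\mu B_\lambda|+|\mu_nB_\lambda-\mu B_\lambda|+|P_n\psi_\lambda^2-v_\lambda|\lesssim\sqrt{v_\lambda L/n}+L/n .
$$
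The denominator in $\mathcal F$ is then comparable to $\sqrt{v_\lambda}+\sqrt{L/n}$, which proves the first claim. By (7) and the triangle inequality,
$$
|\mu B_\lambda-\nu B_\lambda|\lesssim\big(D_n(\mu)+D_n(\nu)\big)\big(\sqrt{b_\lambda}+\sqrt{L/n}\big).
$$
This gives (8). ∎

• **Bounding the error at one scale.** The main step is deterministic. Let $\bar q=q_*$ if $q>1$, and $\bar q=q(2-k/d)$ if $q\le1$. In the latter case both $\bar q$ and $q_*$ are below 2. Hence $\max\{\bar q,2p\}=\max\{q_*,2p\}$ in all cases.

**Lemma 4.** *Suppose Assumption 1 and (8) hold, with $\delta\ge n^{-1/2}$. Then, for $0\le j\le J$,*
$$
E_j\lesssim\min\big\{1,\ \delta\sqrt L\,2^{j\bar q/2}\big\}.
$$

*Proof.* Write $\sigma=\mu-\nu$, $\rho=2^{-j}$ and $N=\rho^{-\bar q}$. Since $E_j\le2$, we may assume $\delta^2N\le1$, and hence $N\le n$. We will find a family $\mathcal K\subset\mathcal I$ such that
$$
E_j\le2\sum_{\lambda\in\mathcal K}|\sigma B_\lambda|,\qquad |\mathcal K|\lesssim N,\qquad \sum_{\lambda\in\mathcal K}\sqrt{b_\lambda}\lesssim\sqrt{NL}. \tag{9}
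$$
By (8), this gives $E_j\lesssim\delta\sqrt{NL}+\delta^2N\lesssim\delta\sqrt{NL}$.

For a family $\mathcal A$ of indices of one level, Cauchy–Schwarz gives
$$
\sum_{\lambda\in\mathcal A}\sqrt{b_\lambda}\le\sqrt{|\mathcal A|\,U(\mathcal A)},\qquad U(\mathcal A):=\sup_{x\in\mathcal X}\sum_{\lambda\in\mathcal A}\Big(1+\frac{|x-x_\lambda|}{r_\lambda}\Big)^{-k}. \tag{10}
$$
The $i$-th nearest lattice point contributes at most $Ci^{-k/d}$ to the sum defining $U$. Thus $U(\mathcal A)\lesssim|\mathcal A|^{1-k/d}$, and
$$
\sum_{\lambda\in\mathcal A}\sqrt{b_\lambda}\lesssim|\mathcal A|^{1-k/(2d)}. \tag{11}
$$

**(Case 1)** $k\le2q$ or $q\le1$, so that $\bar q=q(2-k/d)$. Let $\mathcal K$ consist of the $\lambda\in\mathcal I_j$ whose support meets $S$. Then $|\mathcal K|\lesssim\rho^{-q}\le N$, and (11) gives the third part of (9). For $\lambda\in\mathcal I_j\setminus\mathcal K$ we have $\sigma B_\lambda\le0$. Since $\sum_{\mathcal I_j}\sigma B_\lambda=0$,
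$$
\sum_{\mathcal I_j\setminus\mathcal K}|\sigma B_\lambda|=\sum_{\mathcal K}\sigma B_\lambda ,
$$
which gives the first part.

**(Case 2)** $k>2q$ and $q>1$. Choose $s=2^{-j'}$ with $s\le N^{-1/q}<2s$. Since $q_*\ge q$ and $N^{1/q}\le n$, we have $j\le j'\le J$. Let $T$ be the set of centers of an $s$-cover of $S$, with $|T|\lesssim N$. Call an index $\lambda$ *$t$-crowded* if
$$
|T\cap\mathbb B(x_\lambda,(a+1)t)|\ge(t/s)^k .
$$

⋆ *Choosing the family.* Give each $\lambda\in\mathcal I_j$ weight $w_\lambda=1$, and all other indices weight zero. For $i=j,\dots,j'$, process each index $\lambda$ of level $i$ with positive weight as follows.

- *Keep* $\lambda$ if it is $r_\lambda$-crowded, or if $i=j$ and it is $t$-crowded for some dyadic $t\ge\rho$.
- If $\lambda$ is not kept and $i<j'$, *split* it: add $w_\lambda c_{\lambda\lambda'}$ to the weight of each child $\lambda'$.
- If $\lambda$ is not kept and $i=j'$, *discard* it.

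Let $\mathcal K$ and $\mathcal D$ be the kept and discarded families, and put $\mathcal K_i=\mathcal K\cap\mathcal I_i$. By (6) and induction on the level, all weights are at most 1, and
$$
\sum_{\mathcal K\cup\mathcal D}w_\lambda B_\lambda=1\ \text{ on }\mathcal X,\qquad E_j\le\sum_{\mathcal K\cup\mathcal D}w_\lambda|\sigma B_\lambda| .
$$
A discarded index is not $s$-crowded, so its support misses $S$ and $\sigma B_\lambda\le0$. Therefore $\sum_{\mathcal D}w_\lambda|\sigma B_\lambda|=\sum_{\mathcal K}w_\lambda\,\sigma B_\lambda$. This proves the first part of (9).

⋆ *Indices kept at level $j$.* Fix a dyadic $t\ge\rho$. Each point of $T$ lies in $O((t/\rho)^d)$ of the balls $\mathbb B(x_\lambda,(a+1)t)$ with $\lambda\in\mathcal I_j$. So at most $C|T|(t/\rho)^d(s/t)^k$ of these indices are $t$-crowded. None is $t$-crowded when $t>t_0:=s|T|^{1/k}$. Summing over dyadic $t\le t_0$ and using $d>k$,
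$$
|\mathcal K_j|\lesssim(t_0/\rho)^d\lesssim N^{d(1/k-1/q+1/q_*)}=N^{d/(2d-k)} .
$$
Thus $|\mathcal K_j|\lesssim N$, and (11) gives $\sum_{\mathcal K_j}\sqrt{b_\lambda}\lesssim\sqrt N$.

⋆ *Indices kept at finer levels.* Let $i>j$ and $r=2^{-i}$. For $\lambda\in\mathcal K_i$, the ball $\mathbb B(x_\lambda,(a+1)r)$ contains at least $(r/s)^k$ points of $T$. These balls have bounded overlap, so
$$
|\mathcal K_i|\lesssim N(s/r)^k. \tag{12}
$$
For each dyadic $t\ge2r$, the index $\lambda$ has an ancestor $\lambda'$ of scale $\min\{t,\rho\}$ that was split. This ancestor is not $t$-crowded, and $|x_\lambda-x_{\lambda'}|\le at$. Hence
$$
|T\cap\mathbb B(x_\lambda,t)|<(t/s)^k. \tag{13}
$$
Now take any ball of radius $t\ge r$, and consider the $\lambda\in\mathcal K_i$ with $x_\lambda$ in that ball. If $\lambda_0$ is one of them, all their balls $\mathbb B(x_\lambda,(a+1)r)$ lie in $\mathbb B(x_{\lambda_0},(a+3)t)$. By (13), this larger ball contains $O((t/s)^k)$ points of $T$. By bounded overlap, there are $O((t/r)^k)$ such indices.

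Each dyadic shell around $x$ therefore contributes $O(1)$ to the sum in (10), and $U(\mathcal K_i)\lesssim L$. Combining this with (12),
$$
\sum_{\lambda\in\mathcal K_i}\sqrt{b_\lambda}\lesssim\sqrt{NL}\,(s/r)^{k/2}.
$$
This bound and (12) sum geometrically over $i\le j'$, which completes (9). ∎

• **Summing over scales.**

*Proof of Theorem 1.* Let $\ell=\max\{q_*,2p\}$. On the event of Lemma 3, Lemma 4 gives
$$
E_j\lesssim\big(\delta\sqrt L\,2^{j\ell/2}\big)^{2p/\ell}=2^{jp}(L\delta^2)^{p/\ell}.
$$
By Lemma 1, $W_p^p(\mu,\nu)\lesssim n^{-p}+L(L\delta^2)^{p/\ell}$. Since $\delta^2\lesssim L(D_n(\nu)^2+1/n)$ and $1/p+2/\ell\le2$, the theorem follows. ∎

*Proof of Corollary 1.* Work on the event of Lemma 3, whose complement contributes $O(1/n)$ to the risk. It suffices to find, in each set, a measure with loss $O(\sqrt{L/n})$.

Each $B_\lambda$ with $\lambda\in\mathcal I$ is $O(n)$-Lipschitz. Rounding $\mu$ to the grid thus changes $\mu B_\lambda$ by $O(1/n)$, and changes $D_n$ by $O(n^{-1/2})$.

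For the second set, take
$$
g(t)=X_1+\sum_{i=1}^{n-1}(X_{i+1}-X_i)\big[\mathrm{ReLU}(n^2t-ni)-\mathrm{ReLU}(n^2t-ni-1)\big].
$$
Its values lie in $\mathcal X$, and its output law is within $1/n$ of $\mu_n$ in total variation. Its loss is therefore at most $D_n(\mu_n)+O(n^{-1/2})$. ∎

## 7 Proof of the lower bound

For the term $n^{-1/(2p)}$, put masses $1/2\pm c/\sqrt n$ on two points at distance $2^{-1/q}$. The two sign choices give members of $\mathcal P_q(1)$ at $W_p$ distance of order $n^{-1/(2p)}$. Their $n$-fold products have bounded Kullback–Leibler divergence, so Le Cam's method applies even to clean samples.

Since $W_p\ge W_1$, it remains to prove the first term for $p=1$. Set
$$
\alpha=\min\{q,k/2\},\qquad \theta=\alpha/k\in(0,1/2],\qquad \gamma=\frac1{1-\theta}\in(1,2],\qquad H=\lceil2L\rceil,
$$
$$
\rho=n^{-1/(2d-k)}L^{-1},\qquad u=n^{-(1-\theta)/(d-\alpha)}L^{-6},\qquad K=\lfloor(\rho/u)^d\rfloor,\qquad m=nu^d .
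$$
The identity $(k-\alpha)(2d-k)-k(d-\alpha)=(d-k)(k-2\alpha)\ge0$ shows that $\rho/u\ge L^5$. Also $d(1-\theta)\le d-\alpha$. Hence, for large $n$,
$$
L^5\le K\le nL^{6d}. \tag{14}
$$
We build a prior at unit scale and shrink it at the end.

### 7.1 Construction of the prior

• **Random weights.**

**Lemma 5.** *There are probability measures $\pi_0,\pi_1$ on $[0,1]$ with equal moments of orders $2,\dots,H$, whose means satisfy $\Delta:=\int v\,d\pi_1-\int v\,d\pi_0\ge H^{-2}$.*

*Proof.* Markov's polynomial inequality gives $|f'(0)|\le2H^2\sup_{[0,1]}|f|$ for polynomials of degree at most $H$. So the function $v$ has uniform distance at least $1/(2H^2)$ from the span of $1,v^2,\dots,v^H$. By Hahn–Banach, some signed measure of norm one annihilates this span and integrates $v$ to at least $1/(2H^2)$. Let $\pi_1$ and $\pi_0$ be twice its positive and negative parts. ∎

• **Random clusters.** Let $\kappa=2^{-d/\alpha}<1/4$ and $r_\ell=u\kappa^{\ell-1}$. Consider words over the alphabet $\{0,1\}^d$. Attach an independent $\zeta_v\sim\mathrm{Unif}[0,1/8]^d$ to every word $v$ of length $1,\dots,H$.

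For a cell $Q=x_Q+[0,4\rho]^d$, draw $Z$ uniformly from $x_Q+[\rho,2\rho]^d$. A *cluster* in $Q$ is the uniform probability measure $\xi$ on the points
$$
x_w=Z+\sum_{\ell=1}^Hr_\ell\,(w_\ell+\zeta_{w_1\cdots w_\ell}),\qquad w\in(\{0,1\}^d)^H .
$$
The terms from position $\ell$ onward sum to a point of $[0,3r_\ell/2]^d$. This has three consequences, whatever the values of the perturbations.

- The cluster lies in $x_Q+[\rho,3\rho]^d$.
- For $r\le u$, it can be covered by $C(u/r)^\alpha$ balls of radius $r$.
- If $w$ and $w'$ first differ at position $t$, then
$$
|x_w-x_{w'}|\ge\big(1-\tfrac18-\tfrac38\big)r_t=r_t/2. \tag{15}
$$

• **Background.** Let $R_0=2\sqrt d\,\binom dk^{1/2}$. Let $\beta$ be the equal mixture of the uniform distributions on the centered discs of radius $R_0$ in the $\binom dk$ coordinate $k$-planes. These planes miss $[1,2]^d$. Put
$$
\omega=\mathrm{Unif}(\mathcal O)\otimes\mathrm{Leb}_k,\qquad \Omega=\mathcal O\times\mathbb B(0,2\sqrt d).
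$$
By Cauchy–Binet, each $O\in\mathcal O$ has a $k\times k$ submatrix whose determinant is at least $\binom dk^{-1/2}$ in absolute value. Its singular values are at most 1, so they all lie in $[\binom dk^{-1/2},1]$. The corresponding disc is thus mapped onto a superset of $\mathbb B(0,2\sqrt d)$, with density bounded below. Consequently
$$
P\beta\ge c_0\,\omega|_\Omega \tag{16}
$$
for a constant $c_0>0$.

• **Putting together.** Choose $2M\asymp\rho^{-d}$ cells with disjoint interiors in $[1,2]^d$. Label them $Q_{i,e}$, with $i\le M$ and $e\in\{0,1\}$. Draw $\tau$ uniformly from $\{0,1\}^M$.

Place $K$ independent clusters in each cell. Give every cluster $\xi$ in $Q_{i,e}$ an independent weight $V_\xi$, drawn from $\pi_1$ if $e=\tau_i$ and from $\pi_0$ otherwise. Independently, let $\Xi$ be a Poisson process of intensity $3n\beta$. Define
$$
\Gamma=\sum_{x\in\Xi}\delta_x+m\sum_\xi V_\xi\,\xi .
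$$
Given $\Gamma$, let $\eta$ be a Poisson process of measurements with intensity $P\Gamma$.

### 7.2 Indistinguishability of the hypotheses

Let $\xi^\circ$ be the conditional expectation of $\xi$ given $Z$ and the perturbations of depth less than $H$. To sample from $\xi^\circ$, one picks a uniform word and draws its last perturbation afresh. The density of $P\xi^\circ$ with respect to $\omega$ is bounded by a deterministic number and vanishes outside $\Omega$.

**Lemma 6.** *Draw $j$ measurements independently from $P\xi^\circ$, and let $g_j$ be their joint density after averaging over the cluster. For every $j\ge1$,*
$$
\|g_j\|_{L^\gamma(\omega^j)}\le(CHu^{-\alpha})^j\,(j!)^{1-\theta}.
$$

*Proof.* Consider the $i$-th draw. Condition on $Z$, the earlier draws, their words, and all perturbations used by them. Call a word *visited* if it is empty or is a prefix of an earlier word. Call a nonempty word $v$ an *exit* if its parent is visited and either $v$ is unvisited or $v$ has length $H$. Every word of length $H$ has exactly one exit as a prefix. There are at most $2^di$ exits of each length.

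The conditional law of the $i$-th hidden point is
$$
\sum_{\ell=1}^H2^{-d\ell}\sum_{v\text{ exit of length }\ell}\nu_v ,
$$
where $\nu_v$ is its law given the prefix $v$. For $v$ of length $\ell$, the perturbation at position $\ell$ has not been conditioned on. So $\nu_v$ has density at most $(8/r_\ell)^d$, and its support has diameter $O(r_\ell)$.

Pick $z_v$ in this support. The density $\phi_v=dP\nu_v/d\omega$ satisfies
$$
\phi_v(O,y)\le Cr_\ell^{-k}\,\mathbf 1\{|y-Oz_v|\le Cr_\ell\}. \tag{17}
$$
In particular $\|\phi_v\|_2^2\lesssim r_\ell^{-k}$. If two exits $v,v'$ of length $\ell$ first differ at position $t$, then (17), (5) and (15) give
$$
\int\phi_v\phi_{v'}\,d\omega\lesssim r_\ell^{-k}\,\mathbb P\big(|O(z_v-z_{v'})|\le2Cr_\ell\big)\lesssim r_t^{-k}.
$$
For fixed $v$, there are at most $2^{d(\ell-t+1)}$ such $v'$.

Let $G_\ell$ be the sum of $\phi_v$ over exits of length $\ell$. Since $2^d\kappa^k=\kappa^{k-\alpha}<1$,
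$$
\|G_\ell\|_1\le2^di,\qquad \|G_\ell\|_2^2\lesssim i\,r_\ell^{-k}\sum_{t=1}^{\ell}(2^d\kappa^k)^{\ell-t}\lesssim i\,r_\ell^{-k}.
$$
Hölder's inequality yields
$$
\|G_\ell\|_\gamma\le\|G_\ell\|_1^{1-2\theta}\|G_\ell\|_2^{2\theta}\lesssim i^{1-\theta}r_\ell^{-\alpha}.
$$
Now $2^{-d\ell}r_\ell^{-\alpha}=2^{-d}u^{-\alpha}$. Summing over $\ell$, the conditional density of the $i$-th measurement has $L^\gamma$ norm at most $CHu^{-\alpha}i^{1-\theta}$.

Its density given only the earlier *measurements* is a mixture of such densities, so it obeys the same bound by Minkowski's inequality. Write $g_j$ as the product of these conditional densities, and integrate $g_j^\gamma$ from the last variable to the first. ∎

**Lemma 7.** *Uniformly in $i$, the laws of $\eta$ given $\tau_i=0$ and given $\tau_i=1$ are at total variation distance $o(1)$.*

*Proof.* **Step 1: reduction to one cluster.** Each atom of $\Xi$ emits a $\mathrm{Poisson}(1)$ number of measurements. By the marking theorem, the measurements from atoms that emit exactly one form a Poisson process of intensity $3e^{-1}nP\beta$, independent of all other measurements. By (16) and thinning, $\eta$ contains an independent Poisson process of intensity $\omega_n=c_0n\,\omega|_\Omega$. Denote its law by $\Pi$.

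Fix a cell. Let $\Pi_e$ be the law of the superposition of this process and the measurements of one cluster with weight drawn from $\pi_e$. Changing $\tau_i$ changes the weight laws of $2K$ clusters, and we change them one at a time. Superposing an independent process cannot increase total variation. It therefore suffices to prove $K\,\mathrm{TV}(\Pi_0,\Pi_1)=o(1)$, uniformly over cells.

We may replace $\xi$ by $\xi^\circ$. The two versions can be coupled unless two draws choose the same word, which has probability at most $m^22^{-dH}$. Moreover $Km^22^{-dH}\le n^24^{-H}=o(1)$.

**Step 2: chaos expansion.** For a bounded symmetric function $f$ on $\Omega^j$ and a finite configuration $\chi$, define
$$
I_j(f)=\sum_{l=0}^j(-1)^{j-l}\binom jl\sum_{y_1,\dots,y_l\in\chi}^{\ne}\ \int f(y_1,\dots,y_l,\cdot)\,d\omega_n^{j-l}.
$$
The inner sum runs over ordered tuples of distinct points. Extend $I_j$ to nonsymmetric $f$ by symmetrization.

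Under $\chi\sim\Pi$, the Mecke formula and the Wiener–Itô isometry [20, Chapters 4 and 12] give
$$
\|I_j(f)\|_{L^1(\Pi)}\le2^j\|f\|_{L^1(\omega_n^j)},\qquad \|I_j(f)\|_{L^2(\Pi)}\le\sqrt{j!}\,\|f\|_{L^2(\omega_n^j)} .
$$
By Riesz–Thorin interpolation,
$$
\|I_j(f)\|_{L^\gamma(\Pi)}\le2^j(j!)^\theta\|f\|_{L^\gamma(\omega_n^j)}. \tag{18}
$$

Put $h=m\,dP\xi^\circ/d\omega_n$. Given the cluster and its weight $V$, the superposition is Poisson with intensity $(1+Vh)\omega_n$. Its density with respect to $\Pi$ is
$$
e^{-V\omega_nh}\prod_{y\in\chi}(1+Vh(y))=1+\sum_{j\ge1}\frac{V^j}{j!}I_j(h^{\otimes j}),
$$
as one sees by multiplying the two power series in $V$. Since $h$ is uniformly bounded, we may average term by term. With $f_j=\mathbb E\,h^{\otimes j}=(m/(c_0n))^jg_j$,
$$
\frac{d\Pi_e}{d\Pi}=1+\sum_{j\ge1}\Big(\int v^j\,d\pi_e\Big)\frac{I_j(f_j)}{j!}.
$$
By Lemma 5, the terms of orders $2,\dots,H$ do not depend on $e$. Hence
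$$
\mathrm{TV}(\Pi_0,\Pi_1)\le\|f_1\|_{L^2(\omega_n)}+\sum_{j>H}\frac{\|I_j(f_j)\|_{L^\gamma(\Pi)}}{j!}. \tag{19}
$$

**Step 3: the first term.** Because $Z$ is uniform, $\mathbb E\xi^\circ$ has density at most $\rho^{-d}$, on a set of diameter $O(\rho)$. So $g_1\le C\rho^{-k}$, and
$$
K\|f_1\|_{L^2(\omega_n)}\lesssim Km\,n^{-1/2}\rho^{-k/2}\le n^{1/2}\rho^{d-k/2}=L^{-(d-k/2)}=o(1).
$$

**Step 4: the higher terms.** We have $\|f_j\|_{L^\gamma(\omega_n^j)}=\big(m(c_0n)^{-\theta}\big)^j\|g_j\|_{L^\gamma(\omega^j)}$. The factorials in (18) and Lemma 6 multiply to exactly $j!$. Therefore
$$
\frac{\|I_j(f_j)\|_{L^\gamma(\Pi)}}{j!}\le\big(CHn^{1-\theta}u^{d-\alpha}\big)^j=\big(CHL^{-6(d-\alpha)}\big)^j\le e^{-j}
$$
for large $n$, since $d-\alpha>1$. By (14), $K\sum_{j>H}e^{-j}\lesssim L^{6d}/n=o(1)$. Substituting into (19) proves the lemma. ∎

### 7.3 Proof of Theorem 2

• **Verifying the covering condition.** The event $\mathcal E=\{2n\le|\Xi|\le4n\}$ has probability $1-o(1)$. There are $2MK\le u^{-d}$ clusters, so on $\mathcal E$ the total mass $|\Gamma|$ lies in $[2n,5n]$. Let $S$ be the support of $\Gamma$, which lies in $\mathbb B(0,R_0)$.

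For $u\le r\le R_0$,
$$
\mathcal N(S,r)\lesssim r^{-d}\le u^{q-d}r^{-q}.
$$
For $r\le u$, the clusters need at most $Cu^{-d}(u/r)^\alpha$ balls. On $\mathcal E$, the background needs at most
$$
C\min\{n,r^{-k}\}\le Cn^{1-\theta}r^{-\alpha}\le Cu^{-d}(u/r)^\alpha .
$$
As $\alpha\le q$, we again obtain $\mathcal N(S,r)\lesssim u^{q-d}r^{-q}$. For $r\ge R_0$, one ball suffices.

Put $\mu=\Gamma/|\Gamma|$ and $R=c\,u^{(d-q)/q}$, with $c$ small enough. On $\mathcal E$, the image of $\mu$ under $x\mapsto Rx$ belongs to $\mathcal P_q(1)$.

• **Reducing estimation to testing.** Take an estimator with worst-case $W_1$ risk $\mathcal R$ over $\mathcal P_q(C_0)$. With probability $1-o(1)$, $\mathcal E$ holds and $\eta$ has at least $n$ points. Given $\Gamma$ and the number of points, $n$ of them chosen at random without replacement are independent draws from $P\mu$. Multiply their measurement vectors by $R$, apply the estimator, and undo the scaling. This gives $\hat\mu$ with
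$$
\mathbb E\big[W_1(\hat\mu,\mu);\ \mathcal E,\ |\eta|\ge n\big]\le\mathcal R/R. \tag{20}
$$
If $|\eta|<n$, define $\hat\mu$ arbitrarily.

Let $\varphi_{i,e}(x)=\min\{\rho,\operatorname{dist}(x,Q_{i,e}^c)\}$ and $\varphi_i=\varphi_{i,1}-\varphi_{i,0}$. Every signed sum of the $\varphi_i$ is 1-Lipschitz, so
$$
W_1(\hat\mu,\mu)\ge\sum_{i=1}^M|\hat\mu\varphi_i-\mu\varphi_i|. \tag{21}
$$

The function $\varphi_{i,e}$ equals $\rho$ on the clusters of $Q_{i,e}$ and vanishes on the rest of $S$. Thus $(2\tau_i-1)\Gamma\varphi_i/(\rho m)$ has mean $K\Delta$ and variance at most $K/2$. By (14), $K\Delta^2\to\infty$. Chebyshev's inequality then shows that, with probability $1-o(1)$,
$$
(2\tau_i-1)\,\mu\varphi_i\ge\frac{\rho mK\Delta}{10n}.
$$

By Lemma 7, the test $\mathbf 1\{\hat\mu\varphi_i>0\}$ differs from $\tau_i$ with probability at least $1/2-o(1)$. When the test errs and the last display holds, the $i$-th term of (21) is at least $\rho mK\Delta/(10n)$. Since $MKm\asymp n$, (20) and (21) give
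$$
\mathcal R\gtrsim R\rho\Delta\gtrsim n^{-\frac{(1-\theta)(d-q)}{q(d-\alpha)}-\frac1{2d-k}}\,L^{-6d/q}.
$$

If $k\le2q$, then $\alpha=k/2$ and $\theta=1/2$, and the power of $1/n$ is $d/(q(2d-k))$. If $k\ge2q$, then $\alpha=q$ and $\theta=q/k$, and the power is $1/q-1/k+1/(2d-k)$. In both cases it equals $1/q_*$. ∎

## 8 Conclusion and discussion

We have determined the minimax Wasserstein exponent for learning a distribution of covering dimension $q$ from $k$ random measurements per sample, for all $q$, $k<d$ and $p<\infty$. A single adversarial estimator attains it. Several questions remain.

**Smaller model classes.** The upper bound applies to Lipschitz generators with $q$ latent variables. The lower bound uses disconnected supports and is proved only for the full class $\mathcal P_q(C_0)$. We do not know whether a single Lipschitz generator admits a better exponent.

**Dependence on the ambient dimension.** The effective dimension is below $2q$ for every $d$. Our constants depend on $d$, however, and the linear program has polynomial size only for fixed $d$. The logarithmic factors in the two bounds also do not match.

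**Other measurement models.** Lemma 2 and inequality (5) use rotation invariance. Coordinate erasures and subsampled Fourier measurements need different arguments. Additive noise would also limit the fine scales used when $k>2q$.

## Appendix A: Proof of Lemma 1

Under both $\mu$ and $\nu$, give a point $x$ the label $\lambda\in\mathcal I_J$ with probability $B_\lambda(x)$. Within each label, couple as much mass of the two measures as possible. The unmatched masses at that label are the positive and negative parts of $(\mu-\nu)B_\lambda$.

Suppose this description of the unmatched mass holds at level $j\ge1$. Relabel the unmatched mass from $\lambda'\in\mathcal I_j$ to $\lambda\in\mathcal I_{j-1}$ with probability $c_{\lambda\lambda'}$. By (6), the difference of the two masses at the new label is $(\mu-\nu)B_\lambda$. Coupling the common mass again restores the description at level $j-1$. After level $0$, couple what remains arbitrarily.

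A point always lies in the support of the spline that labels it. Pairs coupled at level $j$ are therefore at distance at most $a2^{-j}$. The mass coupled at level $J$ is at most 1, and the mass coupled at level $j-1$ is at most $E_j/2$. The final remainder has mass $E_0/2$ and moves at most $2\sqrt d$. Adding these costs proves the lemma. ∎

## Appendix B: Proof of Lemma 2

Let $\hat B(\zeta)=\int B(x)e^{-\mathrm i\zeta\cdot x}dx$. Each one-dimensional factor of $\hat B$ is a power of order $d+1$ of a sinc function, times a phase. So $\hat B$ and each of its derivatives are $O((1+|\zeta|)^{-d-1})$. Define
$$
F_O(v)=|v|^{d-k}\hat B(O^\top v),\qquad \psi(O,y)=\frac{|\mathbb S^{d-1}|}{(2\pi)^d\,|\mathbb S^{k-1}|}\int_{\mathbb R^k}F_O(v)\,e^{\mathrm iv\cdot y}\,dv .
$$
The integral converges absolutely. It is real because $F_O(-v)=\overline{F_O(v)}$.

The vector $O^\top v$ is uniform on the sphere of radius $|v|$. Polar coordinates and Fourier inversion therefore give
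$$
\mathbb E\,\psi(O,Ox)=(2\pi)^{-d}\int_{\mathbb R^d}\hat B(\zeta)e^{\mathrm i\zeta\cdot x}d\zeta=B(x).
$$

Derivatives of $F_O$ of order $l\le k$ are $O(|v|^{d-k-l})$ near zero and $O(|v|^{-k-1})$ at infinity, uniformly in $O$. Since $d>k$, they are integrable on $\mathbb R^k$, and integration by parts produces no boundary term at zero. Integrating by parts $k$ times gives
$$
|\psi(O,y)|\le C(1+|y|)^{-k}.
$$
In particular $\psi$ is bounded, which proves the variance bound for $|x|\le1$. For $|x|\ge1$, inequality (5) gives
$$
\mathbb E\,\psi(O,Ox)^2\lesssim\sum_{i\ge0}2^{-2ki}\,\mathbb P(|Ox|\le2^i)\lesssim|x|^{-k}. \qquad ∎
$$
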